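# Error Back Flow Convergence Regardless of Delay: The Exact Rate Is Computable, and Approximating It Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussem showed that the error back flow of a recurrent network with Finite Impulse Response (FIR) synapses decays for all delays when the norms of its tap matrices have a small sum. We ask for the exact condition on the weights, and whether any explicit condition can come close to it. We consider sigmoid networks with an external input at every unit, well-posed zero-delay connections, and an arbitrary constant delay on each of $m$ tap matrices. The back flow converges uniformly over delays and inputs exactly when a rate $\Lambda$ is below one. We prove that $\Lambda$ is computable, and that one delay assignment, independent of the weights, is nearly the worst for all networks. Our main result is that, with $m$ part of the input, approximating $\Lambda$ to inverse-polynomial accuracy is NEXP-complete, even without zero-delay connections. With zero-delay self-inhibition, it is NEXP-hard to distinguish networks whose back flow explodes for some delays from those whose back flow converges for all delays, however steep the sigmoid. Hence, with no unproved complexity assumption, every sufficient condition that has polynomial-size, efficiently checkable certificates misses infinitely many networks of the second kind.

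Keywords - Recurrent neural networks, Gradient decay, Delay-independent stability, Computational complexity.

## 1 Introduction

The errors propagated backward through a recurrent network tend to vanish or explode [4, 14]. For Dynamical Recurrent Neural Networks (DRNN), whose synapses are FIR filters, Aussem [1] proved exponential decay under the condition $\mu\sum_d\|W^d\|<1$, where $\mu$ is the largest slope of the activation function. The condition is easy to check and does not involve the delays, but it is only sufficient. One would like a condition with the same two qualities that is also necessary, at least approximately.

This paper shows that, for the DRNN class with freely chosen inputs, no such condition exists. The exact delay-free rate can be computed to any accuracy, but the task is complete for nondeterministic exponential time (NEXP). The best earlier lower bounds known to us for approximating stability margins of this kind are NP-hardness results [15, 16]. Since NEXP is known to differ from NP, our conclusion is unconditional. The reason for it is that $m$ independent delays unfold into an $m$-dimensional lattice. The slopes can write an exponentially long proof on this lattice, and a small network can be built whose back flow survives only if the proof is correct.

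The model is defined in Section 2 and unfolded in Section 3. Section 4 gives the exact condition and the nearly worst delays. Section 5 proves the complexity results and discusses their consequences and related work.

## 2 The DRNN Model with Free Delays

A network of $N$ units is specified by real $N\times N$ matrices $W^0,W^1,\dots,W^m$. Given positive integer delays $\tau=(\tau_1,\dots,\tau_m)$, with largest value $D$, its activities satisfy

$$v_k=g(u_k),\qquad u_k=W^{0\,T}v_k+\sum_{d=1}^m W^{d\,T}v_{k-\tau_d}+i_k. \tag{1}$$

The FIR networks of [1] have $\tau_d=d$. A *slope matrix* is a diagonal matrix with diagonal entries in $[0,\mu]$. We assume the following throughout.

- **(A1)** $g$ is $\mathcal C^1$ and the closure of the range of $g'$ is $[0,\mu]$, with $\mu>0$. For $g=\tanh$, $\mu=1$.
- **(A2)** The inputs $i_k$ are arbitrary vectors of $\mathbb R^N$. In the notation of [1], this amounts to giving each unit its own input unit.
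- **(A3)** $I-W^0G$ is invertible for every slope matrix $G$.

The last assumption holds when $\mu\|W^0\|<1$, and for every $\mu$ when $W^0=-\beta I$ with $\beta\ge0$. Unless marked otherwise, $\|\cdot\|$ is the $\ell_1$ norm or the matrix norm it induces.

Inject an error $\mathbf e$ at time $k_f$ and count time backward, $t=k_f-k$. Let $G_t=\mathrm{diag}\,g'(u_{k_f-t})$ and $H(G)=G(I-W^0G)^{-1}$. Temporal recurrent backprop [1] computes the vectors $y_t=(I-W^0G_t)^{-1}x_t$, where $x_t=0$ for $t<0$ and

$$x_0=\mathbf e,\qquad x_t=\sum_{d=1}^m W^dH(G_{t-\tau_d})\,x_{t-\tau_d}\quad(t>0). \tag{2}$$

By (A3) and compactness, $\|x_t\|$ and $\|y_t\|$ agree up to factors independent of delays and inputs. We call $x_t$ the back flow.

**Definition 1** - *The back flow converges regardless of delay if there is a constant $C$ such that $\sum_t\|x_t\|\le C\|\mathbf e\|$ for all delays, trajectories and errors. It explodes for the delays $\tau$ if some periodic input has a periodic trajectory along which $\limsup_t\|x_t\|^{1/t}>1$ for some injected error.*

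By (A2), every sequence $u_k$ is produced by some input: solve (1) for $i_k$. By (A1) and continuity, a bound that holds along all trajectories therefore holds for all sequences of slope matrices.

## 3 Unfolding the Back Flow on a Lattice

Let $1_d$ be the $d$-th unit vector of $\mathbb N^m$, and call $|a|=\sum_d a_d$ the *level* of $a\in\mathbb N^m$. Level $l$ has $P_l=\binom{l+m-1}{m-1}$ points. A *slope field* assigns a slope matrix $G(a)$ to every point. Define

$$K_G(0)=I,\qquad K_G(a)=\sum_{d:\,a_d>0}W^dH\big(G(a-1_d)\big)K_G(a-1_d). \tag{3}$$

Thus $K_G(a)$ is a sum over increasing paths from $0$ to $a$, in which a step from $b$ in direction $d$ contributes the factor $W^dH(G(b))$. Expanding (2) gives

$$x_t=\sum_{a:\ \tau\cdot a=t}K_G(a)\,\mathbf e\qquad\text{for the field } G(a)=G_{\tau\cdot a}. \tag{4}$$

Put $\sigma_l=\sum_{|a|=l}\|K_G(a)\mathbf e\|$, and let $S_l$ be its maximum over all fields and all $\|\mathbf e\|=1$. Cutting paths at level $l$ gives $\sigma_{l+l'}\le S_{l'}\sigma_l$. So $S_l$ is submultiplicative, and we may define the *delay-free rate*

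$$\Lambda=\inf_{l\ge1}S_l^{1/l}=\lim_{l\to\infty}S_l^{1/l}=\lim_{l\to\infty}\ \max_{G,\,|a|=l}\|K_G(a)\|^{1/l}. \tag{5}$$

The last equality holds because $P_l$ is polynomial in $l$. Multiplying $W^1,\dots,W^m$ by a positive number multiplies $\Lambda$ by that number.

For an integer $B\ge1$, we shall use the delays

$$\tau^B_d=(B+2)^m+(B+2)^{d-1},\qquad d=1,\dots,m. \tag{6}$$

**Lemma 1** - *If $a,a'\in\mathbb N^m$, $|a|\le B+1$ and $\tau^B\cdot a=\tau^B\cdot a'$, then $a=a'$.*

Proof: Let $Q=B+2$. Then $\tau^B\cdot a=|a|Q^m+\sum_d a_dQ^{d-1}$, and the last sum is less than $Q^m$. Hence $|a'|\le|a|$. Both sides of the assumed equality are then expansions in base $Q$, so their digits agree. ∎

## 4 Exact Conditions for Backprop Convergence

We first show that $\Lambda$ is the quantity of interest. This step is an integer-delay counterpart of a criterion of Chitour, Mazanti and Sigalotti [9] for switched difference equations, which rests on the same kind of lattice expansion.

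**Theorem 1** - *Under (A1)-(A3), the following are equivalent:*

*(i) the back flow converges regardless of delay;*

*(ii) there are $C$ and $0<\rho<1$ such that $\sum_{t\ge s}\|x_t\|\le C\rho^{s/D}\|\mathbf e\|$ for all $s\ge0$ and all delays, trajectories and errors;*

*(iii) $\Lambda<1$.*

*In that case $\Lambda$ is the infimum of the values of $\rho$ allowed in (ii).*

Proof: If $\Lambda<\rho<1$, then $S_l=O(\rho^l)$. A point with $\tau\cdot a\ge s$ has level at least $s/D$, so (4) gives (ii). Taking $s=0$ gives (i).

Assume (i). By Lemma 1 and (4), the delays $\tau^B$ realize any field on the levels up to $B$, with $x_{\tau^B\cdot a}=K_G(a)\mathbf e$ there. Letting $B$ grow, we get $\sum_l\sigma_l\le C$ for every field and unit error. In particular $S_l\le C$, so $\sigma_l\le C\sigma_j$ for all $j\le l$. Summing over $j$ gives $(l+1)S_l\le C^2$. Thus some $S_l$ is below one, and (iii) follows.

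Finally, if $|a|=B$, the delays (6) satisfy $\tau^B\cdot a/D\ge B(B+2)/(B+3)\ge B-1$. So (ii) implies $\|K_G(a)\|\le C\rho^{B-1}$, whence $\Lambda\le\rho$. ∎

Formula (5) approaches $\Lambda$ from above and gives no error bound. The next theorem supplies one. Call $K_G(a)$ a *$B$-block* when $|a|=B$. Let $\hat\rho_B$ be the joint spectral radius of the $B$-blocks, that is, the limit of $\max\|K_q\cdots K_1\|^{1/q}$ over products of $q$ blocks. Write $\mathrm{sr}$ for the spectral radius of a matrix. The Berger-Wang theorem [5] states that the joint spectral radius of a bounded set of matrices equals the supremum of $\mathrm{sr}(K_q\cdots K_1)^{1/q}$ over its finite products.

**Theorem 2** - *Under (A1)-(A3), for every $B\ge1$,*

$$\hat\rho_B\le\Lambda^B\le P_B\,\hat\rho_B,\qquad\text{and}\qquad \Lambda=\sup_{G,\ a\ne0}\mathrm{sr}\big(K_G(a)\big)^{1/|a|}. \tag{7}$$

*If $\Lambda>P_B^{1/B}$, the back flow explodes for the delays $\tau^B$.*

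Proof: Cutting paths at the levels $B,2B,\dots$ gives $S_{qB}\le P_B^q\max\|K_q\cdots K_1\|$. Hence $\Lambda^B\le P_B\hat\rho_B$.

Conversely, take a sequence of $B$-blocks $K_j=K_{G^j}(a^j)$. Put $c^0=0$ and $c^j=c^{j-1}+a^j$, and let $\mathcal O$ be the union of the boxes $\{b:c^{j-1}\le b\le c^j\}$. Define a field by $G(b)=G^j(b-c^{j-1})$ on the $j$-th box with $c^j$ removed, and $G=0$ off $\mathcal O$. Since $H(0)=0$, a contributing path stays in $\mathcal O$ except possibly at its endpoint. The only point of $\mathcal O$ at level $jB$ is $c^j$. Therefore

$$K_G(c^q)=K_q\cdots K_1. \tag{8}$$

This proves $\hat\rho_B\le\Lambda^B$, and so $\mathrm{sr}(K_G(a))\le\Lambda^{|a|}$ for all $G$ and $a\neq0$. By (8) and the Berger-Wang theorem, the supremum in (7) is at least $\hat\rho_B^{1/B}\ge\Lambda P_B^{-1/B}$, which tends to $\Lambda$. This proves (7).

We now transfer the field to the time axis, with $\tau=\tau^B$. Let $b,b'\in\mathcal O$ and $z\in\{0,1_1,\dots,1_m\}$. We claim that $\tau\cdot(b+z)=\tau\cdot b'$ implies $b+z=b'$. Suppose $b$ lies in the $j$-th box. If $b'$ lies in an earlier box, then $b'\le b+z$ coordinatewise, and the claim follows because the delays are positive. Otherwise subtract $c^{j-1}$ from both points and apply Lemma 1.

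We may therefore set $G_{\tau\cdot b}=G(b)$ for $b\in\mathcal O$, and $G_t=0$ at all other times. By the claim, a path that steps out of $\mathcal O$ reaches a time outside $\tau\cdot\mathcal O$, where it is stopped. Thus (4) and (8) give $x_{\tau\cdot c^q}=K_q\cdots K_1\mathbf e$.

If $\Lambda>P_B^{1/B}$, then $\hat\rho_B>1$, so some finite product of blocks has spectral radius above one. Repeating it gives periodic slopes for which the map advancing the last $D$ values of (2) by one period has spectral radius above one. This property survives a small perturbation, so by (A1) we may take the slopes in the range of $g'$. They then come from a periodic trajectory of a periodic input. Any solution of the recursion is a sum of responses to errors injected at $D$ consecutive times, so one such response grows exponentially. ∎

Since $P_B\le(e(1+B/m))^m$, we obtain a test that uses only one choice of delays.

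**Corollary 1** - *For every $m$ and $0<\epsilon\le1$, there is one delay assignment, with $D\le\big(O(m\epsilon^{-1}\log(2/\epsilon))\big)^m$, for which the back flow of every network with $m$ taps and $\Lambda>1+\epsilon$ explodes. It depends neither on the weights nor on the number of units.*

## 5 The Cost of Checking the Conditions

The *gap problem* is the following. We are given rational $W^0,\dots,W^m$ and $\mu$ satisfying (A3), with all matrix entries listed explicitly, and a rational $\epsilon\in(0,1)$. We must answer yes if $\Lambda\ge1+\epsilon$ and no if $\Lambda\le1-\epsilon$. In the first case the back flow explodes for some delays. In the second it converges regardless of delay. We can now state the main results.

**Theorem 3** - *The gap problem is NEXP-complete under polynomial-time many-one reductions. It remains NEXP-hard when $W^0=0$, $\mu=1$ and $1/\epsilon$ is an integer written in unary.*

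**Theorem 4** - *Among rational networks with $W^0=-\beta I$, $\beta>0$, it is NEXP-hard to distinguish these two cases:*

*(E) with $g=\tanh$, the back flow explodes for some delays;*

*(C) for every $\mu$ and every $g$ satisfying (A1), the back flow converges regardless of delay.*

*Consequently, if a set of networks belongs to NP or to coNP and contains no network of type (E), it omits infinitely many networks of type (C).*

The last statement covers every test that runs in polynomial time. It also covers every criterion that asks for a certificate of polynomial bit length, checkable in polynomial time, such as a rational solution of a matrix inequality.

The proofs pass through a tiling problem. A *rule of dimension $p$* is a circuit of NAND gates with one output, whose input consists of $p+1$ binary words of equal length, called labels. Let $\mathcal X$ be an abelian group with marked elements $s_1,\dots,s_p$. For $\mathbb Z^p$ these are the unit vectors. A labeling of $\mathcal X$ is *valid at $\alpha$* if the rule accepts the labels at $\alpha+s_1,\dots,\alpha+s_p,\alpha$.

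**Definition 2** - *Let $w$ be a positive integer. A rule is $w$-frustrated on $\mathcal X$ if there is a random site $o$, always a sum of at most $w$ marked elements, such that every labeling is invalid at $o$ with probability at least $1/w$.*

The law of $o$ does not depend on the labeling. Translating the labeling shows that the same bound holds at $\alpha+o$ for every $\alpha$.

Put $m=p+1$ and $s_m=0$. For slope matrices $G^l(\alpha)$, consider the recursion

$$x^{l+1}(\alpha)=\sum_{d=1}^mW^dG^l(\alpha+s_d)\,x^l(\alpha+s_d),\qquad\alpha\in\mathcal X. \tag{9}$$

On $\mathbb Z^p$ this is (3) with $W^0=0$: a point $a$ of level $l$ corresponds to the site $-(a_1,\dots,a_p)$. The first lemma turns a rule into a network.

**Lemma 2** - *From a rule of dimension $p\ge1$ one can compute, in polynomial time, rational matrices $W^1,\dots,W^{p+1}$ and an integer $M\ge2$, polynomial in the size of the rule, such that for $W^0=0$ and $\mu=1$:*

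*(a) if some labeling of $\mathbb Z^p$ is valid everywhere, then $\Lambda\ge1$;*

*(b) if the rule is $w$-frustrated on $\mathcal X$, and $\gamma=1/(Mw^4)$, then every solution of (9) with finitely supported $x^0$ satisfies $\|x^l\|_2\le C(1-\gamma)^l\|x^0\|_2$, where $C$ depends only on the matrices. For $\mathcal X=\mathbb Z^p$ this gives $\Lambda\le1-\gamma$.*

Proof: *Step 1: linear equations.* Attach to each site a vector $\xi(\alpha)$ of $n$ signs. It holds a reference sign $\xi_0$, one sign for each bit of the label, and an output sign and a slack sign for each gate of the rule. A sign encodes the bit 1 when it equals the reference sign of its site.

Bits $b_1,b_2,b_3$ satisfy $b_3=\mathrm{NAND}(b_1,b_2)$ exactly when $b_1+b_2+2b_3-b_4=2$ for some bit $b_4$. Accordingly, impose at $\alpha$ the equations

$$\xi_0(\alpha+s_d)-\xi_0(\alpha)=0,\qquad d=1,\dots,p, \tag{10}$$

and, for each gate, the equation

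$$\xi_{\rm in1}+\xi_{\rm in2}+2\xi_{\rm out}-\xi_{\rm slack}-\xi_0=0.$$

Here the inputs of the circuit are read at the sites $\alpha+s_d$, and all other signs at $\alpha$. Finally, require the output sign of the circuit to equal $\xi_0$.

Write $J\xi(\alpha)=(\xi(\alpha+s_1),\dots,\xi(\alpha+s_m))\in\mathbb R^{nm}$. The equations take the form $LJ\xi(\alpha)=0$ for an integer matrix $L$. An everywhere valid labeling extends to a sign field that solves them everywhere. If the labeling encoded by a sign field is invalid at $\alpha$, then $\|LJ\xi(\alpha)\|_2\ge1$. Let $\kappa\ge1$ be the Frobenius norm of $L$. Let $\Pi$ be the orthogonal projection onto $\ker L$, which is rational and computable in polynomial time.

*Step 2: the network.* Take two groups of channels, of sizes $n$ and $nm$. The matrix $V^d$ maps the first group to the second: it places a vector in the $d$-th block of $\mathbb R^{nm}$ and applies $\Pi$. In addition, $V^m$ sends the mean of the second group to every channel of the first. All other entries are zero. Set

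$$W^d=\begin{pmatrix}V^d&-V^d\\V^d&-V^d\end{pmatrix}.$$

For $l\ge1$ the two halves of $x^l$ are equal. Their common value $z^l$ obeys (9) with $V^d$ in place of $W^d$, and with slopes replaced by differences of slopes. These *gains* range freely over $[-1,1]$.

In case (a), let $\xi$ solve the equations everywhere. Give the two groups the gains $\xi$ and $J\xi$. Then $z^l=(\mathbf 1,J\xi)$ is a bounded solution that does not depend on $l$. Its value at one site and level $l$ is a sum of $P_l$ terms, each an $l$-block applied to a bounded vector. By (5), $\Lambda\ge1$.

*Step 3: the loss in one round trip.* For $l\ge1$, the first group of $z^l$ has the form $c^l(\alpha)\mathbf 1$ with $c^l$ scalar. The second group of $z^{l+1}$ has Euclidean norm $O(\|c^l\|_2)$. Moreover $c^{l+2}=\Phi c^l$, where

$$\Phi c(\alpha)=\frac1{nm}\,\zeta(\alpha)^T\,\Pi J(c\xi)(\alpha)$$

and $\xi,\zeta$ are the gains met in the two steps. It suffices to bound $\|\Phi c\|_2$ for finitely supported $c$ with $\|c\|_2=1$.

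By convexity we may assume that $\xi$ is a sign field. Absorbing the sign of $c$ into $\xi$, we may assume $c\ge0$. Put $\theta=\|LJ(c\xi)\|_2$. We have $\|J(c\xi)\|_2^2=nm$ and $\theta\le\kappa\|(I-\Pi)J(c\xi)\|_2$. The Cauchy-Schwarz inequality then gives

$$\|\Phi c\|_2^2\le\frac{\|\Pi J(c\xi)\|_2^2}{nm}\le1-\frac{\theta^2}{nm\kappa^2}. \tag{11}$$

The rows (10) of $L$ show that $\sum_d\|c(\cdot+s_d)-c\|_2^2\le\theta^2$. This has two consequences for the probability measure $\nu=c^2$. First, $\|\nu(\cdot+s_d)-\nu\|_1\le2\theta$, so translating a set by a marked element changes its measure by at most $\theta$. Second, $\|J(c\xi)-cJ\xi\|_2\le\sqrt n\,\theta$. If $E$ is the set of invalid sites of the labeling encoded by $\xi$, it follows that

$$\nu(E)\le\|cLJ\xi\|_2^2\le(\theta+\kappa\sqrt n\,\theta)^2\le4n\kappa^2\theta^2.$$

Now average the frustration bound over $\alpha$ drawn from $\nu$:

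$$\frac1w\le\mathbb E_o\,\nu(E-o)\le4n\kappa^2\theta^2+w\theta.$$

This forces $\theta\ge1/(3w^2\kappa\sqrt n)$. With $M=36n^2m\kappa^4$, inequality (11) becomes $\|\Phi c\|_2^2\le1-4\gamma\le(1-\gamma)^4$, which proves (b). ∎

Lemma 2 gives an inverse-polynomial gap only when $w$ is polynomial. Writing an exponentially long computation directly as a tiling is not enough, since a single invalid site can falsify it. We use instead the one-round form, due to Feige and Lovász [11], of the theorem of Babai, Fortnow and Lund [2]:

*Every language in NEXP has a polynomial-time verifier of the following kind. From the instance and a uniform binary string $r$ of polynomial length, it computes two questions $q_1(r),q_2(r)\in\{0,1\}^h$. It then accepts or rejects two answers in $\{0,1\}^h$. For a yes instance, there are maps $f_1,f_2$ whose answers $f_1(q_1(r)),f_2(q_2(r))$ are accepted for every $r$. For a no instance, the answers of any two maps are accepted with probability at most $1/2$.*

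**Lemma 3** - *For every language in NEXP, one can compute from an instance, in polynomial time, a rule of some dimension $p$ and a polynomially bounded integer $w$ with these properties. For a yes instance, some labeling of $\mathbb Z^p$ is valid everywhere. For a no instance, the rule is $w$-frustrated on $\mathbb Z^p$.*

Proof: *Step 1: the rule.* Let $\mathbb F$ be a field of characteristic 2 with $h+1<|\mathbb F|\le2h+2$. Identify $\mathbb F^h$ additively with the binary words of length $p'=h\log_2|\mathbb F|$. An *address* is a pair $(r,\omega)$ with $\omega\in\mathbb F^h$. Let $p$ be its length in bits, so that each direction of $\mathbb Z^p$ corresponds to an address bit.

A *record* consists of an address and registers $R^i_{j,\lambda}\in\mathbb F^h$, for $j\in\{1,2\}$, $\lambda\in\mathbb F\setminus\{0\}$ and $0\le i\le p'$. A label consists of an *own record* and one *neighbor record* for each direction.

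At $\alpha$, the rule checks for every $d$ that the $d$-th neighbor record at $\alpha$ is the own record at $\alpha+s_d$, and that the $d$-th neighbor record at $\alpha+s_d$ is the own record at $\alpha$. With $(r,\omega)$ the own address, it also makes the following tests.

1. The address in the $d$-th neighbor record is $(r,\omega)$ with bit $d$ flipped.
2. If $d$ is a bit of $r$, the $d$-th neighbor record has the same registers $R^0_{j,\lambda}$ as the own record.
3. For $i\ge1$, the own register $R^i_{j,\lambda}$ equals a register $R^{i-1}_{j,\lambda}$. This is taken from the own record if bit $i$ of $\lambda^{-1}q_j(r)$ is 0, and from the neighbor record across bit $i$ of $\omega$ otherwise.
4. The sums $\sum_{\lambda\neq0}R^{p'}_{j,\lambda}$ of own registers, for $j=1,2$, lie in $\{0,1\}^h$ and are accepted as answers for the string $r$.

The rule has polynomial size.

*Step 2: yes instances.* Let $F_j:\mathbb F^h\to\mathbb F^h$ be the multilinear extension of $f_j$. A polynomial in $\lambda$ of degree less than $|\mathbb F|-1$ sums to zero over $\mathbb F$. Hence, for all $\omega$ and all $q\in\{0,1\}^h$,

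$$f_j(q)=\sum_{\lambda\ne0}F_j(q+\lambda\omega). \tag{12}$$

Give the site $\alpha$ the address $\alpha\bmod2$. At the address $(r,\omega)$ set $R^i_{j,\lambda}=F_j(\lambda(\omega+\delta^i))$, where $\delta^i$ is $\lambda^{-1}q_j(r)$ with all bits after the $i$-th set to zero. Copy the neighbor records from the adjacent sites. The labeling has period 2 in each direction, so the copying checks hold. Tests 1-3 hold by construction, and test 4 holds by (12).

*Step 3: no instances.* Take any labeling, and let $\eta$ be the fraction of invalid sites in the cube $\{0,1\}^p$. Call a point of the cube *good* if it and its $p$ neighbors in the cube are valid. At most a fraction $(p+1)\eta$ are not good. At a good point, the neighbor records are the own records of its neighbors in the cube, by the two copying checks.

Join two independent uniform points of the cube by replacing coordinates one at a time. Each point of this path is uniform. By test 1, the quantity $\mathrm{address}(b)\oplus b$ is unchanged by a step that starts at a good point $b$. It therefore equals a constant $b_0$ outside a fraction $p(p+1)\eta$ of the cube. Rename each point $b$ as $b\oplus b_0$, which preserves adjacency in every direction. Call a point *sound* if it is good and its address is its name. At most a fraction $(p+1)^2\eta$ are unsound.

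Choose $r,r',\omega$ independently and uniformly. For each pair $(j,\lambda)$, walk from $(r,\omega)$ as follows. For $i=p',\dots,1$, flip bit $i$ of the second component if bit $i$ of $\lambda^{-1}q_j(r)$ is 1. Then change $r$ into $r'$ one coordinate at a time. Each of these $p$ steps starts at a uniform point. So all the starting points, over all $(j,\lambda)$, are sound with probability at least $1-2|\mathbb F|(p+1)^3\eta$.

On this event, tests 3 and 2 give, for the own registers,

$$R^{p'}_{j,\lambda}(r,\omega)=R^0_{j,\lambda}\big(r',\,\omega+\lambda^{-1}q_j(r)\big).$$

By test 4, the verifier then accepts the answers of the maps

$$f_j(q)=\sum_{\lambda\ne0}R^0_{j,\lambda}(r',\,\omega+\lambda^{-1}q),$$

where values outside $\{0,1\}^h$ are replaced by zero. These maps depend on $(r',\omega)$ and are independent of $r$, so the event has probability at most $1/2$. Hence $\eta\ge1/w$ for $w=4|\mathbb F|(p+1)^3$. A uniform point of the cube serves as $o$. ∎

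**Proof of Theorem 3:** For hardness, apply Lemmas 3 and 2 and multiply the matrices by $1+\gamma/2$. A yes instance gives $\Lambda\ge1+\gamma/2$, and a no instance gives $\Lambda\le1-\gamma/2$. The integer $2/\gamma$ is polynomially bounded.

For membership in NEXP, call a block *extreme* if all its slopes are $0$ or $\mu$. By the Sherman-Morrison formula, changing one slope by $s$ changes $H(G)$ by $s/(1-\chi s)$ times a fixed matrix, for some scalar $\chi$. By (A3) this factor has no pole in the allowed range, so it is monotone. Thus $H(G)$ is a convex combination of its values at slopes in $\{0,\mu\}$. Since $K_G(a)$ is affine in each $H(G(b))$, every $B$-block is a convex combination of extreme ones.

Among the extreme $B$-blocks, choose a basis of their span with maximal volume, and pad it with zero blocks to a list $A_1,\dots,A_{N^2}$. By Cramer's rule, every $B$-block is a combination of the $A_i$ with coefficients in $[-1,1]$. So the joint spectral radius $\hat\rho(A)$ of this list is at least $\hat\rho_B/N^2$.

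For any list of $N^2$ real matrices, Blondel and Nesterov [7] proved that

$$\hat\rho(A)\le Z(A)\le N\hat\rho(A),\qquad Z(A)=\mathrm{sr}\Big(\sum_iA_i\otimes A_i\Big)^{1/2}.$$

Together with (7), this shows that the maximum of $Z$ over lists of $N^2$ extreme $B$-blocks satisfies

$$\frac{\Lambda^B}{N^2P_B}\le\max Z\le N\Lambda^B. \tag{13}$$

Choose $B$, polynomial in $m$, $\log N$ and $1/\epsilon$, with $(1+\epsilon)^B\ge2N^3P_B$. Guess the endpoints and slopes of $N^2$ extreme blocks, compute the blocks by (3), and accept if $Z\ge2N$. By (13), some guess is accepted in a yes instance and none in a no instance.

Each block involves at most $(B+1)^m$ sites, which is at most exponential in a polynomial of the input length. The same bound holds for the bit lengths. The final comparison is a Schur-Cohn test on a characteristic polynomial, and takes time polynomial in these lengths. ∎

Enumerating the lists in (13) determines $\Lambda$ within a factor $(N^3P_B)^{1/B}$, so $\Lambda$ is computable for rational data. For fixed $m$ and unary $1/\epsilon$, the guess has polynomial size and the gap problem lies in NP.

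**Proof of Theorem 4:** Apply Lemmas 3 and 2, and let $\Lambda_0$ be the rate of the resulting network. Put $\beta=4/\gamma$ and $W^0=-\beta I$, and multiply the other matrices by $\beta+2$. Now $H(G)$ ranges over all diagonal matrices with entries in $[0,\mu/(1+\beta\mu)]$, so

$$\Lambda=\frac{(\beta+2)\mu}{1+\beta\mu}\,\Lambda_0 .$$

For a yes instance and $\mu=1$, this exceeds one, and Theorem 2 gives (E). For a no instance and any $\mu$, it is at most $(1+\gamma/2)(1-\gamma)<1$, and Theorem 1 gives (C).

Suppose that a set in NP or coNP contains no network of type (E) and all but finitely many of type (C). Add the missing ones. The reduction then puts NEXP inside coNP or NP. In the first case $\mathrm{NEXP}=\mathrm{EXP}$ is closed under complement, so again $\mathrm{NEXP}\subseteq\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem [10]. ∎

Lemma 2 also shows that exponentially long delays, as in (6), cannot be avoided at inverse-polynomial accuracy.

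**Corollary 2** - *For every $p\ge1$ there is a tanh network of size polynomial in $p$, with $W^0=0$ and $p+1$ taps, whose back flow decays exponentially for all inputs and all delays with $D<2^p/p$, but explodes for some longer delays. It has $\Lambda\ge1+1/\mathrm{poly}(p)$.*

Proof: Use labels of $p$ bits, and require that a step by $s_d$ flip bit $d$ and no other. The labeling $\alpha\bmod2$ is valid on $\mathbb Z^p$.

Given delays with $pD<2^p$, take $\mathcal X=\mathbb Z$ and $s_d=\tau_d-\tau_m$. The subset sums of $s_1,\dots,s_p$ take at most $pD$ values, so two different subsets have the same sum. No labeling is valid along both of the corresponding paths from $0$. Hence the rule is $2p$-frustrated on $\mathcal X$.

Multiply the matrices of Lemma 2 by $1+\gamma/2$, with $w=2p$. Then $\Lambda\ge1+\gamma/2$. The contribution of level $l$ to $x_t$ in (4), placed at the site $l\tau_m-t$, obeys (9). It is therefore $O((1-\gamma/2)^l)$, and only levels $l\ge t/D$ contribute. ∎

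At the threshold itself, three taps already put the question beyond any algorithm.

**Corollary 3** - *It is undecidable whether the back flow of a rational tanh network with $W^0=0$ and three taps converges regardless of delay.*

Proof: A set of Wang tiles defines a rule of dimension 2. If it tiles the plane, Lemma 2 gives $\Lambda\ge1$. Otherwise, by compactness, some finite square contains an invalid site of every labeling. The rule is then $w$-frustrated for some $w$, and $\Lambda<1$. Whether a tile set tiles the plane is undecidable [6], and Theorem 1 applies. ∎

- **Related results** - For $\mu\|W^0\|<1$, taking norms in (3) gives
$$\Lambda\le\frac{\mu\sum_{d\ge1}\|W^d\|}{1-\mu\|W^0\|},$$
which is the decay rate of [1]. For constant coefficients, delay-independent stability has exact frequency-domain criteria, such as the Hale-Silkowski criterion [13] and those of [17]. Toker and Özbay [15] proved NP-hardness for linear delay-differential systems. The time-varying criterion of [9] is a limiting formula, like (5).

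  Without delays, approximating a joint spectral radius is NP-hard [16], and exact boundedness and stability questions for general switched systems are undecidable [8, 18]. Gottesman and Irani [12] proved NEXP-completeness for translation-invariant tilings of an exponentially large square. Lemma 3 needs an inverse-polynomial density of violations, which it obtains by letting the dimension grow. Identity (12) is the random-line technique of Beaver and Feigenbaum [3].

- **The role of shared delays** - Suppose that $W^0=0$ and each $W^d$ has a single nonzero entry, so that every connection has its own delay. All paths ending at one lattice point then have the same sign, and $\Lambda=\mu\,\mathrm{sr}(\sum_d|W^d|)$, with absolute values taken entrywise. The hardness comes from cancellations between connections that share a delay, as the taps of an FIR network do.

- **Continuous time** - The same rate, with $W^0=0$, governs the network $\dot v=-v+g(\sum_dW^{d\,T}v(t-\tau_d)+i)$ with real positive delays. In reversed time, its back flow under an error signal $f$ starts from zero and solves
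$$\dot y=-y+\mathcal Wy+f,\qquad \mathcal Wy(t)=\sum_dW^dG(t-\tau_d)\,y(t-\tau_d).$$

  **Corollary 4** - *Under (A1) and (A2), a bound $\|y\|_{L^1}\le C\|f\|_{L^1}$ holds uniformly over real delays and measurable inputs if and only if $\Lambda<1$. Deciding this property is NEXP-hard, even under the promise $|\Lambda-1|\ge\epsilon$ with $1/\epsilon$ in unary.*

  Proof: Let $\mathcal E$ be convolution with $e^{-t}$ on $t\ge0$, so that $y=\sum_l(\mathcal E\mathcal W)^l\mathcal Ef$. The operator $\mathcal E$ is an average of translations. In the $l$-th term, replace its copies by translations by $t_0,\dots,t_l$. The value $f(s)$ is then propagated by the $l$-blocks of the field $b\mapsto G(s+t_0+\dots+t_{|b|}+\tau\cdot b)$. So this term has norm at most $S_l\|f\|_{L^1}$, and $\Lambda<1$ gives the bound.

  Conversely, take a discrete trajectory. Use the delays $T\tau_d$, the slopes $G_{\lfloor t/T\rfloor}$, and $f=\mathbf e$ on $[0,T)$ and zero elsewhere. After time is divided by $T$, the operator $\mathcal E$ tends strongly to the identity in $L^1$ as $T\to\infty$. Only finitely many terms contribute on a bounded interval, so there the rescaled $y$ tends to $x_{\lfloor t\rfloor}$. A uniform bound thus implies (i) of Theorem 1. Hardness follows from Theorem 3. ∎

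## 6 Conclusion

Under (A1)-(A3), one computable rate determines whether the error back flow converges regardless of delay, and approximating it to inverse-polynomial accuracy is NEXP-complete. For DRNNs with zero-delay connections, no efficiently certifiable sufficient condition is necessary up to any factor in the slope. Without such connections we have proved hardness only at inverse-polynomial accuracy. Whether NEXP-hardness persists there for a fixed factor remains open.
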